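# Synthesis of Contracting Filippov Solutions by Memoryless Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-dependent switching laws with contracting Filippov solutions are constructed for given smooth modes, none of which has to be stable. The main result reverses regularization. Let a smooth convex combination of the modes have a complete flow and be uniformly pointed, i.e., at each state the modes in use have comparable lengths and lie in a cone of fixed aperture less than π. Then a time-invariant law without sliding approximates this flow. It also approximates the Jacobian, up to a change of frame whose bound does not depend on the accuracy. This transfers global contraction with an arbitrarily small loss of rate. An equilibrium at which the modes in use are affinely independent is treated by sliding on an intersection of arbitrary codimension. As a consequence, almost every switched linear or affine system with a Hurwitz convex combination can be made globally contracting. For compact control sets, the construction also turns every smooth control Lyapunov function into a stabilizing feedback with forward unique Filippov solutions.

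## 1. Introduction

In a contracting system, the distance between two solutions decays exponentially and in proportion to its initial value. This bounds the sensitivity of every transient, and it underlies designs for tracking, observation and synchronization, see Lohmiller and Slotine (1998). For a piecewise smooth (PWS) system, it includes the forward uniqueness of Filippov solutions.

Sufficient conditions were given by Pavlov et al. (2007) for piecewise affine systems and by Fiore et al. (2016) for bimodal systems. The latter were used for controller design by di Bernardo and Fiore (2016). The work by Liu et al. (2025) extends them to non-intersecting manifolds in $\mathbb R^n$ and to two intersecting manifolds in $\mathbb R^2$. It proposes to synthesize feedback by enforcing these conditions while keeping all intersections in the crossing region. This requires each mode to be contracting where it is used.

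In switching control, however, the modes are given and often unstable, and only a convex combination behaves well. The Lyapunov-based laws of Wicks et al. (1998), Bolzern and Spinelli (2004) and Lu and Zhang (2017) provide stability but do not guarantee contraction. Recent work avoids infinitely fast switching away from the origin by a hybrid strategy (Cinto et al., 2026), or studies contraction under time-periodic switching (Zuyev and Benner, 2026). For nonlinear systems, Artstein (1983) obtains relaxed feedback from a smooth control Lyapunov function, while the patchy feedbacks of Ancona and Bressan (1999) need not generate a continuous flow. The closest earlier result is by Bressan and Crasta (1994). On a compact time interval, they approximate a Lipschitz relaxed feedback by a measurable, time-varying one whose Carathéodory solutions are unique and depend continuously on the data. Their construction switches along the time axis and gives no Lipschitz bound for the flow.

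Two obstacles thus remain: a memoryless law has no time axis along which to switch, and each of its many switchings can amplify perturbations by a fixed factor. After the definitions in Sec. 2, both are overcome in Sec. 3 for uniformly pointed combinations with complete flow (Theorems 2 and 3). A version of Artstein's theorem without relaxed controls is obtained on the way (Theorem 1). Sec. 4 adds sliding on an intersection, for modes of linear growth that are affinely independent at the equilibrium (Theorem 4). Sec. 5 treats linear and affine modes under generic rank conditions (Theorem 5). Sec. 6 contains examples, and Sec. 7 concludes. The laws may have infinitely many switching manifolds, but only finitely many meet any compact set that excludes the equilibrium.

## 2. Switching Laws and Filippov Solutions

Let $f_1,\dots,f_N$ be smooth ($C^\infty$) vector fields on an open set $X\subseteq\mathbb R^n$. A *switching law* is a measurable map $\sigma:X\to\{1,\dots,N\}$, with closed loop

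$$\dot x=F(x):=f_{\sigma(x)}(x).\tag{1}$$

The velocity of a Filippov solution lies almost everywhere in the convex hull of those $f_i(x)$ that are used on a set of positive measure in every neighborhood of $x$ (Filippov, 1988). All such solutions are admitted, so no sliding vector is selected. Gradients are row vectors, $e_i$ are the vertices of the probability simplex $\Delta$, and $C$ denotes constants.

**Definition 1.** A system is *contracting with rate $c>0$* in a set $\mathcal C$ if its solutions from $\mathcal C$ exist for $t\ge0$ and, for some $\alpha$, any two of them satisfy

$$|x_a(t)-x_b(t)|\le\alpha e^{-ct}|x_a(0)-x_b(0)|.\tag{2}$$

It is *globally* contracting if $\mathcal C=\mathbb R^n$.

**Definition 2.** A *blend* is a smooth map $\lambda:X\to\Delta$, with vector field $f_\lambda=\sum_i\lambda_if_i$. Its *active set* is $I_\lambda(x)=\{i: x\in\operatorname{supp}\lambda_i\}$, where supports are closed in $X$. Its *mixing set* $Z_\lambda$ consists of the points with at least two active modes. The blend is *$\kappa$-pointed*, $\kappa>0$, if for all $x$

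$$\operatorname{dist}\big(0,\operatorname{co}\{f_i(x):i\in I_\lambda(x)\}\big)>\kappa\max_{j\in I_\lambda(x)}|f_j(x)|.$$

By separation, this means that the convex cone

$$\mathcal P(x)=\{p:\ pf_i(x)>\kappa|p||f_j(x)|\ \text{ for all } i,j\in I_\lambda(x)\}$$

is nonempty. Since $I_\lambda(x')\subseteq I_\lambda(x)$ for $x'$ near $x$, the set $\{(x,p):p\in\mathcal P(x)\}$ is open and $Z_\lambda$ is closed.

### 2.1 Crossing Laws

**Definition 3.** A law is *crossing* if each point has a neighborhood $U$ on which $\sigma$ is determined by the signs of finitely many smooth functions $H_1,\dots,H_r$, with $\nabla H_kf_i>0$ on $U$ for all $k$ and all $i\in\sigma(U)$.

The manifolds may intersect or touch. These closed loops are event-selected in the sense of Burden et al. (2016), who prove the following regularity. A short argument for Filippov solutions is included.

**Lemma 1.** For a crossing law, Filippov solutions in $X$ are unique in both time directions and switch finitely often on compact time intervals. Their flow is locally Lipschitz in $(t,x)$.

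*Proof.* After shrinking $U$, each $H_k$ increases at a rate of at least $a>0$ along every solution, so it vanishes at most once. For two solutions, these zeros cut the time axis into at most $2r+1$ intervals. Where all signs agree, Gronwall's inequality applies. If $H_k(x_a)<0<H_k(x_b)$ on $(t_1,t_2)$, then

$$a(t_2-t_1)\le H_k(x_b(t_1))-H_k(x_a(t_1))\le C|x_a(t_1)-x_b(t_1)|.$$

Speeds are bounded, so the distance grows by a bounded factor on this interval too. The argument also applies in reversed time. □

In particular, the flow maps preserve null sets, and the chain rule holds for them almost everywhere.

## 3. Switching Laws without Sliding Motion

### 3.1 Modulation along a Function of the State

A smooth function $\theta$ is a *clock* for $\lambda$ at $x$ if $\nabla\theta(x)f_i(x)>0$ for all $i\in I_\lambda(x)$. This is an open condition on $x$. Where it holds, put $g=f_\lambda$ and

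$$d_i=\frac{\lambda_i\,\nabla\theta f_i}{\nabla\theta g},\qquad \Lambda_i=d_1+\dots+d_i,\qquad\Lambda_0=0 .$$

A *pattern* is a map $q(x,s)\in\Delta$, 1-periodic in $s$, with $\int_0^1q(x,s)\,ds=d(x)$. Two kinds are used: smooth patterns, and the *sharp* pattern $q(x,s)=e_i$ for $\Lambda_{i-1}(x)\le s<\Lambda_i(x)$. *Modulation* with period $\epsilon$ replaces $\lambda$ by the probability vector with entries proportional to

$$\frac{q_i(x,\theta(x)/\epsilon)}{\nabla\theta(x)f_i(x)}\qquad(\text{zero where }\lambda_i(x)=0).\tag{3}$$

A smooth pattern gives a blend whose active sets are contained in those of $\lambda$. The sharp pattern gives a switching law. This is pulse-width modulation with $\theta(x)$ in place of time.

**Lemma 2.** Let $\theta:X\to\mathbb R$ be proper and a clock at every point of $Z_\lambda$. Near $Z_\lambda$, use the sharp pattern with period $\epsilon_k=1/m_k$ on the slab $k\le\theta<k+1$, $k\in\mathbb Z$. Outside $Z_\lambda$, use the only active mode. If each integer $m_k$ is large enough, this is a crossing law with $\sigma(x)\in I_\lambda(x)$.

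*Proof.* The two prescriptions agree where both apply, since $d=\lambda$ is a vertex there. Outside $Z_\lambda$, the law is locally constant. Near a point of $Z_\lambda$, it is determined by the signs of finitely many functions $\theta-\epsilon_k(l+\Lambda_j)$, where $l\in\mathbb Z$ and $k$ ranges over the closed slabs containing the point. It thus suffices that $\epsilon_k|\nabla\Lambda_jf_i|<\nabla\theta f_i$ on the compact sets $Z_\lambda\cap\operatorname{supp}\lambda_i\cap\theta^{-1}([k,k+1])$. □

The lemma and its proof remain valid for countably many modes with locally finite supports.

**Theorem 1.** Consider $\dot x=f(x,u)$ on $\mathbb R^n$, with $u$ in a compact set, and $f$ continuous and smooth in $x$. The following are equivalent:

1. Some measurable feedback makes the origin globally asymptotically stable for Filippov solutions.
2. There is a smooth, proper, positive definite $V$ with $\min_u\nabla V(x)f(x,u)<0$ for $x\ne0$.
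3. Such a feedback exists which is a crossing law on $\mathbb R^n\setminus\{0\}$, with countably many constant control values as modes.

In the third case, solutions are forward unique and depend continuously on the initial state.

*Proof.* Clarke et al. (1998) show that a globally strongly asymptotically stable, upper semicontinuous inclusion with nonempty compact convex values has a smooth proper strict Lyapunov function. The Filippov set lies in the convex hull of the vectors $f(x,u)$, so statement 1 implies statement 2.

Given statement 2, take a locally finite partition of unity $\lambda_i$ on $\mathbb R^n\setminus\{0\}$ and values $u_i$ with $\nabla Vf(\cdot,u_i)<0$ on $\operatorname{supp}\lambda_i$. Then $-\log V$ is a proper clock, and Lemma 2 applies. Along Filippov solutions, $V$ decreases at a positive rate on each compact set that excludes the origin. This gives statement 3, which contains statement 1.

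A solution cannot leave the stable origin, so Lemma 1 gives forward uniqueness. Continuous dependence follows from uniqueness (Filippov, 1988, §8). □

### 3.2 Averaging of the Jacobian

Let $F$ be the modulated field, $\Phi$ its flow, and $\bar\Phi$ the flow of $g$. Averaging of trajectories is classical for modulation in time, see Lehman and Bass (1996). The Jacobians $D\Phi_t$ do not converge in general. They are corrected here by the saltation matrix from $g$ to $F$:

$$E=I+\frac{(F-g)\nabla\theta}{\nabla\theta g},\qquad E^{-1}=I+\frac{(g-F)\nabla\theta}{\nabla\theta F}.\tag{4}$$

It maps $g$ to $F$ and fixes $\ker\nabla\theta$. Where nothing is modulated, put $E=I$. If $\nabla\theta(x)\in\mathcal P(x)$, then

$$\|E(x)^{\pm1}\|\le1+2/\kappa.\tag{5}$$

The corrected Jacobian $M_t(x)=E(\Phi_tx)^{-1}D\Phi_t(x)E(x)$ satisfies, almost everywhere,

$$M_{t+s}(x)=M_t(\Phi_sx)M_s(x).\tag{6}$$

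**Lemma 3.** Let $\theta$ be a clock at $x_0$, and fix a smooth or sharp pattern. There are a neighborhood of $x_0$ and $t_0>0$ such that, uniformly there and for $|t|\le t_0$,

$$\Phi_t(x)=\bar\Phi_t(x)+O(\epsilon),\qquad M_t(x)=D\bar\Phi_t(x)+O(\epsilon),$$

the latter for almost every $x$. Periods may differ between slabs as in Lemma 2, and $\epsilon$ then denotes the largest one near $x_0$.

*Proof.* Restrict to the modes in $I_\lambda(x_0)$ and to a small ball, on which $\nabla\theta f_i$ is bounded away from zero. Solutions starting near $x_0$ stay there for a time independent of $\epsilon$. For a vector field $v$, write $\hat v=(v,1)/(\nabla\theta v)$. With the independent variable $s=\theta/\epsilon$, the pair $w=(x,t)$ obeys

$$\frac{dw}{ds}=\epsilon\sum_iq_i(x,s)\hat f_i(x),\qquad\text{where}\quad\sum_id_i\hat f_i=\hat g .$$

Consider this equation for all initial values of $w$, without imposing the constraint $\theta(x)=\epsilon s$, which it preserves.

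Its map $P(w,\epsilon)$ over one period is smooth, including at $\epsilon=0$. This is clear for a smooth pattern. For the sharp pattern, $P$ composes the flows of the $\hat f_i$ in a fixed order, over durations $\epsilon(s_i-s_{i-1})\ge0$. The implicit function theorem determines each $s_i$ smoothly from $s_i=\Lambda_i(x(s_i))$. In both cases $P(w,0)=w$ and $\partial_\epsilon P(w,0)=\hat g$, so

$$P=w+\epsilon\hat g+O(\epsilon^2),\qquad D_wP=I+\epsilon D_w\hat g+O(\epsilon^2).$$

These are Euler steps for $dw/d\theta=\hat g$ and its variational equation. For the same reason, an incomplete period contributes the identity plus $O(\epsilon)$, together with its derivative if its endpoints are not switching points. By the discrete Gronwall inequality, the transition map between two levels of $\theta$, and its derivative, are within $O(\epsilon)$ of those for $\hat g$. The same holds backwards. Since $t$ is a component of $w$, the first estimate follows.

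Let neither $x$ nor $x'=\Phi_t(x)$ be a switching point, which excludes a null set. For $v\in\ker\nabla\theta(x)$, let $(v',t')$ be the image of $(v,0)$ under the derivative of the transition from level $\theta(x)$ to level $\theta(x')$. Then $v'\in\ker\nabla\theta(x')$, and

$$D\Phi_t(x)v=v'-t'F(x'),\qquad D\Phi_t(x)F(x)=F(x').$$

By (4), this becomes

$$M_t(x)v=v'-t'g(x'),\qquad M_t(x)g(x)=g(x').$$

The same two formulas, with the transition map of $\hat g$, determine $D\bar\Phi_{\bar t}(x)$ for a time $\bar t=t+O(\epsilon)$. This proves the second estimate. □

**Lemma 4.** Let $g$ have a complete flow on $X$. Consider either the law of Lemma 2, or smooth modulations on a locally finite family of disjoint open sets, each with its own clock and period, and with $q=d$ outside a compact subset. Let $T>0$, and let $\eta:X\to(0,\infty)$ be continuous. If each period is small enough, then $\Phi$ is complete, and both errors in Lemma 3 are at most $\eta(x)$ for $|t|\le T$.

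*Proof.* Near each point, either Lemma 3 applies or $F=g$ and $E=I$. Let $K\subset X$ be compact, and cover a compact neighborhood of $\bar\Phi_{[-T,T]}(K)$ by finitely many such neighborhoods. Concatenating a bounded number of short time intervals and using (6) shows that both errors tend to zero uniformly on $K$. This involves only the finitely many periods that act near $\bar\Phi_{[-T,T]}(K)$.

Let $K$ run through a locally finite compact cover of $X$. By completeness, the sets $\bar\Phi_{[-T,T]}(K)$ form a locally finite family, as do sufficiently small neighborhoods of them. Each period acts on a compact set, so it receives only finitely many upper bounds. All solutions then exist on $[-T,T]$, which implies completeness. □

### 3.3 Relaxation of Flows

A pointed blend has clocks locally, but in general not globally. However, Lemma 2 needs a clock only on the mixing set. The idea is to create thin layers in which a single mode is active, and to reset the local clocks inside them. The use of finitely many successive one-dimensional oscillations is borrowed from Nash (1954).

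**Theorem 2.** Let $\lambda$ be a $\kappa$-pointed blend on $X$ with complete flow $\bar\Phi$, and put $L=(1+2/\kappa)^{n+2}$. For all $T,\eta>0$, there are a crossing law with $\sigma(x)\in I_\lambda(x)$ and complete flow $\Phi$, and a measurable matrix function $G$ with $\|G^{\pm1}\|\le L$, such that for each $|t|\le T$

$$|\Phi_t(x)-\bar\Phi_t(x)|\le\eta\quad\text{for all }x\in X,\tag{7}$$

$$\|G(\Phi_tx)^{-1}D\Phi_t(x)G(x)-D\bar\Phi_t(x)\|\le\eta\quad\text{for almost all }x\in X.\tag{8}$$

*Proof.* Throughout, $\mathcal P$ refers to the original blend.

*Step 1: local clocks.* Choose a locally finite cover of $X$ by relatively compact open sets $U_j$, and constant row vectors $p_j$ with $p_j\in\mathcal P(x)$ on $U_j$. The cover can be taken to consist of $n+1$ families of pairwise disjoint sets. For instance, take a sufficiently fine triangulation, and group the open stars in its barycentric subdivision by the dimension of the original simplex.

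Let $\psi_j^0$ be a subordinate partition of unity, and let $R:X\to\mathbb R$ be smooth and proper. By convexity, $\sum_j\psi_j^0p_j\in\mathcal P(x)$. Put $\psi_j=a\psi^0_j$ with a sufficiently large smooth function $a>0$. By openness and the cone property, there is a continuous $r>0$ such that

$$\Big|p-\nabla R(x)-\sum_j\psi_j(x)p_j\Big|<r(x)\quad\Longrightarrow\quad p\in\mathcal P(x).\tag{9}$$

*Step 2: single-mode layers.* Put $\delta=1/(4N)$. Choose smooth 1-periodic functions $\pi_1,\dots,\pi_N$ with values in $[0,1]$, disjoint supports and mean $\delta$, such that $\pi_i=1$ on an open interval $J_i$. Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\delta]$ and equals 1 on $[2\delta,1]$.

Treat the $n+1$ families in turn. On each $U_j$ of the current family, modulate the current blend with the clock $p_jx$, a period $\epsilon_j$, and the following pattern. Let $\beta_j:U_j\to[0,1]$ be smooth, compactly supported and equal to 1 near $\operatorname{supp}\psi_j$. Put $\gamma_i=\beta_j\chi(d_i)$ and

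$$q(x,s)=\sum_i\gamma_i\pi_i(s)e_i+\Big(1-\sum_i\gamma_i\pi_i(s)\Big)\frac{d-\delta\gamma}{1-\delta\sum_i\gamma_i}.$$

Since $d_i\ge\delta\gamma_i$, this is a probability vector. Its mean is $d$, and it equals $d$ where $\beta_j=0$. It equals $e_i$ where $\gamma_i=1$ and $s\in J_i+\mathbb Z$.

*Step 3: resetting the clocks.* The sets $\{d_i>2\delta\}$ cover $U_j$. Hence $\psi_j=\sum_i\omega_i$ with smooth $\omega_i$ supported in $\operatorname{supp}\psi_j\cap\{d_i>2\delta\}$. Choose smooth 1-periodic functions $S_i$ with $S_i'=1$ outside $J_i+\mathbb Z$, and put

$$\vartheta_j(x)=\epsilon_j\sum_i\omega_i(x)S_i(p_jx/\epsilon_j).$$

If $\omega_i(x)\ne0$ and $p_jx/\epsilon_j\in J_i+\mathbb Z$, the new blend equals $e_i$ near $x$. Therefore, at every point of the new mixing set,

$$\nabla\vartheta_j=\psi_jp_j+O(\epsilon_j).$$

The constant depends on earlier stages but not on $\epsilon_j$. Take $\epsilon_j$ so small that this error is below $r/(n+2)$ and $|\vartheta_j|\le1$. Later stages only shrink the mixing set, so the estimate persists.

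After the last family, put $\theta=R+\sum_j\vartheta_j$. At most $n+1$ terms of the sum are supported at any point, so $\theta$ is proper. By (9), $\nabla\theta\in\mathcal P(x)$ on the final mixing set. Lemma 2 now provides a crossing law as stage $n+2$.

*Step 4: the estimates.* Let $\Phi^k$ and $E_k$ be the flow and the matrix (4) of stage $k$. Put $\Phi^0=\bar\Phi$, $G_0=I$ and $G_k=E_kG_{k-1}$. Then

$$G_k(\Phi^k_tx)^{-1}D\Phi^k_t(x)G_k(x)=G_{k-1}(\Phi^k_tx)^{-1}M^k_t(x)G_{k-1}(x).$$

The matrix $G_{k-1}$ is continuous, and it is fixed before the periods of stage $k$ are chosen. By Lemma 4, these periods can also be taken so small that $\Phi^k$ is complete, and that $\Phi_t^k$ and the displayed matrix differ from their predecessors by at most $\eta/(n+2)$ for $|t|\le T$. Summation gives (7) and (8) with $G=G_{n+2}$. The bound on $G^{\pm1}$ follows from (5). □

Since $L$ depends on neither $T$ nor $\eta$, the result can be iterated over infinite time.

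**Theorem 3.** Let the modes be smooth on $\mathbb R^n$. Let $\lambda$ be a $\kappa$-pointed blend on $\mathbb R^n\setminus\{0\}$ with $|f_\lambda(x)|\le C|x|$, whose solutions satisfy (2). For each $c'\in(0,c)$, there is a law, crossing on $\mathbb R^n\setminus\{0\}$, for which (1) is globally contracting with rate $c'$ and constant $2\alpha L^2$.

*Proof.* The flow of $f_\lambda$ is complete on $\mathbb R^n\setminus\{0\}$. Choose $T$ with $2\alpha e^{-cT}\le e^{-c'T}$, and apply Theorem 2 with $\eta=\alpha e^{-cT}$. The corrected Jacobian in (8) has norm at most $2\alpha e^{-ct}$ for $0\le t\le T$, and hence at most $e^{-c'T}$ at $t=T$. The factors $G$ cancel in products, so

$$\|D\Phi_t(x)\|\le2\alpha L^2e^{-c't}$$

for each $t\ge0$ and almost all $x$. Active modes satisfy $|f_i|\le|f_\lambda|/\kappa\le C|x|/\kappa$. Thus no solution reaches or leaves the origin, and $\Phi_t$ is continuous there. As $\Phi_t$ is locally Lipschitz elsewhere, the bound integrates along segments to (2). □

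## 4. Switching Laws with Sliding on Intersecting Manifolds

If the modes do not vanish at the equilibrium, they have to cancel there, and sliding is unavoidable. In this section, $X=\mathbb R^n$ unless stated otherwise.

**Assumption 1.** The modes satisfy $|f_i(x)|\le C(1+|x|)$. For a blend $\lambda$, the origin is globally asymptotically stable, and the eigenvalues of $Df_\lambda(0)$ have real parts at most $-c<0$. The vectors $b_i=f_i(0)$, $i\in\mathcal I:=\{i:\lambda_i(0)>0\}$, are affinely independent.

Near the origin, the usual min-projection law is used. Its jumps need not be exactly normal to the manifolds, so a polyhedral norm is employed, in the spirit of Dupuis and Ishii (1991).

**Lemma 5.** Let Assumption 1 hold and $c'\in(0,c)$. There are a positive definite quadratic form $V$, a constant $a>0$ and a blend $\hat\lambda$ with the following properties. The blend equals $\lambda$ outside a compact set and makes the origin globally asymptotically stable. Near the origin,

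$$\min_{i\in\mathcal I}\nabla Vf_i\le\nabla Vf_{\hat\lambda}\le-aV.\tag{10}$$

For all small $\varrho>0$, the law $\sigma(x)\in\arg\min_{i\in\mathcal I}\nabla V(x)f_i(x)$ is contracting with rate $c'$ in the forward invariant set $\Omega=\{V\le\varrho\}$.

*Proof.* *Step 1: coordinates.* Put $\ell_i=\lambda_i(0)$, $A=\sum_i\ell_iDf_i(0)$ and $\mathcal B=\operatorname{span}\{b_i:i\in\mathcal I\}$. Nonnegativity gives $\nabla\lambda_i(0)=0$ for $i\notin\mathcal I$, so $Df_\lambda(0)-A$ has its range in $\mathcal B$. Fix $c_1\in(c',c)$ and an inner product with $\langle v,Df_\lambda(0)v\rangle\le-c_1|v|^2$. Write $x=(y,z)\in\mathcal B^\perp\oplus\mathcal B$. Then

$$\langle y,Ay\rangle\le-c_1|y|^2.\tag{11}$$

Up to a factor, $\sum\ell_ib_i=0$ is the only linear relation among the $b_i$. Hence $b_i\mapsto e_i-\ell$ identifies $\mathcal B$ with $\{z\in\mathbb R^{\mathcal I}:\sum z_i=0\}$. Define $V=\frac12(|y|^2+\sum z_i^2)$.

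Near the origin, the weights $\ell-kz$ give the field $Ax-kz+O(|x|^2)$. For large $k$, (11) shows that it decreases both $V$ and $|x|^2$ exponentially there. Join these weights to $\lambda$ by a cutoff in a small ball on which both fields decrease $|x|^2$. This gives $\hat\lambda$ and (10), and hence the invariance of $\Omega$.

Let $\zeta_i$ be $\nabla Vf_i$ minus the mean of these functions over $\mathcal I$. Then $\zeta=z+O(|x|^2)$, so $(y,\zeta)$ are local coordinates. Every Filippov solution satisfies

$$(\dot y,\dot\zeta)=(0,\mu-\ell)+\sum_i\mu_ir_i(y,\zeta),\tag{12}$$

where the probability vector $\mu(t)$ is supported on $\arg\min_i\zeta_i$. The $r_i$ are smooth and vanish at the origin, so $\delta:=\max_i\sup_\Omega|r_i|$ tends to zero with $\varrho$.

*Step 2: Lipschitz dependence.* For two solutions, put $\xi=\zeta-\zeta'$, $\nu=\mu-\mu'$ and $\omega=(\dot y-\dot y',\dot\xi-\nu)$. Their distance is equivalent to

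$$W=|y-y'|+\sum_{i<j}|\xi_i-\xi_j|,$$

and (12) gives $|\omega|\le\delta\|\nu\|_1+CW$.

If $\mu_i>0$ and $\mu_j'>0$, then $\zeta_i\le\zeta_j$ and $\zeta_j'\le\zeta_i'$, so $\xi_i\le\xi_j$. Let $i_0$ maximize $\xi_i$ on the support of $\mu$, and let $J=\{i:\xi_i=\xi_{i_0}\}$. Then $\nu_i\ge0$ if $\xi_i<\xi_{i_0}$, and $\nu_i\le0$ if $\xi_i>\xi_{i_0}$. For $a_i=\sum_j\operatorname{sgn}(\xi_i-\xi_j)$, the difference $a_i-a_{i_0}$ is at most $-2$ in the first case and at least $2$ in the second. As $\sum\nu_i=0$,

$$\sum_ia_i\nu_i=\sum_i(a_i-a_{i_0})\nu_i\le-2\sum_{i\notin J}|\nu_i|.$$

At almost every time, $\xi_i=\xi_j$ implies $\dot\xi_i=\dot\xi_j$. The $\nu_i$ with $i\in J$ therefore differ from their mean by at most $2|\omega|$. Using $\sum\nu_i=0$ again,

$$\|\nu\|_1\le2\sum_{i\notin J}|\nu_i|+C|\omega|.$$

The sum in $W$ has derivative $\sum_ia_i\dot\xi_i$ almost everywhere. Hence, for small $\delta$,

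$$\dot W\le-\|\nu\|_1+C|\omega|\le CW.\tag{13}$$

*Step 3: sliding.* At almost every time with $\zeta\ne0$, a maximal component has $\mu_i=0$, and so has derivative at most $-\min_{\mathcal I}\ell_i+\delta$. The minimal components share one derivative. They carry all of $\mu$, so averaging (12) over them shows that this derivative is at least $-\delta$. For small $\delta$, the spread $\max\zeta_i-\min\zeta_i$ thus decreases at a uniform rate. All solutions in $\Omega$ satisfy $\zeta=0$ after a common time $T_0$.

On $\zeta=0$, the second component of (12) determines a unique smooth $\mu(y)=\ell+O(|y|)$. The first becomes a smooth equation for $y$, whose linearization is the compression of $A$ to $\mathcal B^\perp$. By (11), it contracts with rate $c'$ in a small ball. Together with (13) on $[0,T_0]$, this proves (2). □

**Theorem 4.** Let Assumption 1 hold and $c'\in(0,c)$.

(a) There is a law, crossing outside an arbitrarily small ellipsoid, for which the origin is an equilibrium and (1) is contracting with rate $c'$ in every bounded set.

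(b) If, in addition, $f_\lambda$ is globally contracting with rate $c$ and $\lambda$ is $\kappa$-pointed outside a ball, the law can be chosen globally contracting with rate $c'$.

*Proof.* Take $V$, $\hat\lambda$ and $\Omega$ from Lemma 5. For $x\ne0$, let $\tau(x)$ be the signed time at which the solution of $f_{\hat\lambda}$ meets $\partial\Omega$. By (10) and linear growth, $\tau$ is smooth and proper on $\mathbb R^n\setminus\{0\}$, and $\nabla\tau f_{\hat\lambda}=-1$.

Let $\psi$ be smooth, zero on $(-\infty,1]$ and positive elsewhere. In case (a), put $\chi\equiv1$. In case (b), take a closed ball containing $\Omega$, outside which $\hat\lambda=\lambda$ is $\kappa$-pointed. Let $\chi$ be a compactly supported cutoff equal to 1 near this ball. Define a blend $\mu$ with entries proportional to

$$\hat\lambda_i\,\big[\chi\,\psi(-2\nabla\tau f_i)+1-\chi\big].$$

Their sum is positive, because $\nabla\tau f_i\le-1$ for some $i$ with $\hat\lambda_i>0$. Moreover $\nabla\tau f_\mu\le-\frac12$. In the interior of $\{\chi=1\}$, every active mode satisfies $\nabla\tau f_i\le-\frac12$.

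*Case (a).* Use Lemma 2 for $\mu$ with the clock $-\tau$ outside $\Omega$, and Lemma 5 inside. All modes used next to $\partial\Omega$ point strictly inward. Each solution therefore follows the outer flow until a time $t_*(x)$, and the inner semiflow afterwards, where $t_*=0$ on $\Omega$. The function $t_*$ is finite and, by transversality, locally Lipschitz. The combined semiflow is thus locally Lipschitz in $(t,x)$. Every ball enters $\Omega$ in bounded time, and Lemma 5 gives (a).

*Case (b).* The blend $\mu$ is $\kappa'$-pointed on $X=\{V>\varrho/4\}$ for some $\kappa'>0$. This follows from $\nabla\tau f_i\le-\frac12$ and compactness inside the ball, and from $I_\mu\subseteq I_\lambda$ outside. Multiply all modes by a smooth factor that is positive exactly on $X$ and equals 1 outside $\Omega'=\{V\le\varrho/2\}$. The flow $\bar\Phi$ of the blend $\mu$ is then complete on $X$.

Until it meets a fixed closed ball containing $\operatorname{supp}\chi$, a trajectory of $\bar\Phi$ is one of $f_\lambda$. Afterwards, the decrease of $\tau$ brings it to $\Omega'$ in bounded time and within a compact set. As long as it stays outside $\Omega'$, it therefore satisfies

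$$|\bar\Phi_t(x)|\le\alpha_1e^{-ct}|x|,\qquad\|D\bar\Phi_t(x)\|\le\alpha_1e^{-ct}$$

with a uniform $\alpha_1$. Apply Theorem 2 with $2\alpha_1e^{-cT}\le e^{-c'T}$ and

$$\eta<\operatorname{dist}(\Omega',\partial\Omega),\qquad\eta\le\alpha_1e^{-cT}\min\{1,\operatorname{dist}(0,\partial\Omega)\}.$$

Use the resulting law outside $\Omega$, and Lemma 5 inside.

While a switched solution stays outside $\Omega$, the comparison trajectory on each interval of length $T$ stays outside $\Omega'$, by (7). Thus $|x|$ shrinks by a factor $e^{-c'T}$ on each full interval, and $t_*$ is finite. Contraction in bounded sets follows as in case (a). As in Theorem 3, (8) gives $\|D\Phi_t\|\le Ce^{-c't}$ almost everywhere on the open set $\{t_*>t\}$.

Use this bound until the solution meets a fixed ball with $\Omega$ in its interior, and the estimate for bounded sets afterwards. Then $\Phi_t$ has Lipschitz constant $Ce^{-c't}$ near every point, with one constant $C$. This implies (2) on $\mathbb R^n$. □

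**Remark 1.** If $\mathcal I$ contains all modes and $N\ge3$, the origin is a Filippov equilibrium only if all regions meet there. The requirement of Liu et al. (2025) that all intersections be crossed cannot then be met. Theorem 4 meets it outside an arbitrarily small set.

## 5. Switched Linear and Affine Systems

Let $f_i(x)=A_ix+b_i$, and let $\ell\in\Delta$ have positive entries. Suppose that the eigenvalues of $\bar A=\sum\ell_iA_i$ have real parts at most $-c<0$. After a translation, $\sum\ell_ib_i=0$. The constant blend $\ell$ is generally not pointed, so it has to be modified.

Put $r=\min\{n,N\}$. Let $\mathcal D$ be the algebraic cone of all $x$ for which $\bar Ax$ and some $r-1$ of the vectors $A_1x,\dots,A_Nx$ are linearly dependent.

**Assumption 2.** No nonzero solution of $\dot x=\bar Ax$ remains in $\mathcal D$ for all time.

**Lemma 6.** Let Assumption 2 hold, let $c_1\in(0,c)$, and let $V$ be a strict quadratic Lyapunov function of $\bar A$. The linear modes $A_ix$ have a blend $\mu$ on $\mathbb R^n\setminus\{0\}$ that is homogeneous of degree zero, $\kappa$-pointed for some $\kappa>0$, contracting with rate $c_1$, and satisfies $\nabla Vf_\mu<0$.

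*Proof.* Choose $\gamma>0$ and $c_2$ with $(1+\gamma)c_1<c_2<c$. Let $\psi$ be smooth and zero on $(-\infty,1]$, with $\psi'>0$ on $(1,\infty)$ and $\psi(1+\gamma)=1$. For $|x|=1$ and $\delta>0$, put $B=[A_1x,\dots,A_Nx]$ and define the column vector $p(x)$ by

$$Bw+\delta^2p=\bar Ax,\qquad s=B^Tp,\qquad w_i=\psi(s_i).\tag{14}$$

This is the stationarity condition of a smooth strongly convex function of $p$, so it has a unique smooth solution. Multiplication by $p^T$ gives

$$0\le\sum_iw_is_i+\delta^2|p|^2=\sum_i\ell_is_i\le\max_is_i .$$

Since all $w_is_i\ge0$, this forces $\max s_i\le1+\gamma$. It follows that $s$ is bounded independently of $\delta$, that $W:=\sum w_i\le1+\gamma$, and that $h:=\delta^2p=O(\delta)$.

Differentiate (14) in a unit direction tangent to the sphere, denoted by a prime on $x$, $B$, $p$ and $h$. With $\Gamma=\operatorname{diag}(\psi'(s_i))$ and $K=B\Gamma B^T+\delta^2I$,

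$$Kp'=\bar Ax'-B'w-B\Gamma B'^Tp.\tag{15}$$

The bounds $\|K^{-1}\|\le\delta^{-2}$ and $\|K^{-1}B\Gamma^{1/2}\|\le1/(2\delta)$ give $|h'|\le C$, uniformly in $\delta$.

Next, let $\delta\to0$ and $x\to x_0\notin\mathcal D$. Near $x_0$, $B$ has rank $r$, so the orthogonal projector $\Pi$ onto its range is smooth. Since $p=\Pi p$ and $B^Tp$ is bounded, $p$ is bounded. Along any subsequence with $s\to s^0$, one has $\bar Ax_0=\sum\psi(s_i^0)A_ix_0$. Because $x_0\notin\mathcal D$, the columns with $s_i^0>1$ span the range of $B(x_0)$. Hence $K$ is uniformly positive definite on the range of $B$. As $K$ commutes with $\Pi$, (15) bounds $\Pi p'$. The remainder $(I-\Pi)p'=\Pi'p$ is bounded as well. Thus $h'\to0$.

Extend $h$ homogeneously with degree one, and $w$, $W$ with degree zero. Let $\Psi$ be the flow of $\bar Ax-h(x)$. By analyticity and Assumption 2, each nonzero trajectory of $\bar A$ meets $\mathcal D$ only at isolated times. Along any convergent sequence of unit initial states with $\delta\to0$, the term $Dh$ in the variational equation is therefore bounded and tends to zero at almost every time. Hence $D\Psi_T\to e^{T\bar A}$ uniformly, for each $T$. Fixing a large $T$ and then a small $\delta$, iteration and homogeneity give

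$$\|D\Psi_u(x)\|\le Ce^{-c_2u},\qquad|\Psi_u(x)|\le Ce^{-c_2u}|x|\qquad(u\ge0).\tag{16}$$

For small $\delta$, also $\nabla V(\bar Ax-h)<0$, and in particular $W>0$.

Put $\mu=w/W$, so that $f_\mu=(\bar Ax-h)/W$. On the unit sphere, active modes satisfy $p^TA_ix\ge1$. By compactness, $\mu$ is $\kappa$-pointed for some $\kappa$. Its flow is $\bar\Phi_t(x)=\Psi_u(x)$, where $t=\int_0^uW(\Psi_vx)\,dv\le(1+\gamma)u$. Differentiating this relation, and using $|\nabla W(x)|\le C/|x|$ and (16), gives

$$\|D\bar\Phi_t(x)\|\le Ce^{-c_2u}+C\int_0^u\frac{|\Psi_ux|}{|\Psi_vx|}\|D\Psi_v(x)\|\,dv\le C(1+u)e^{-c_2u}\le Ce^{-c_1t}.\qquad□$$

**Theorem 5.** Let Assumption 2 hold. Suppose that either all $b_i=0$, or any $\min\{n,N-1\}$ of the $b_i$ are linearly independent. For each $c'\in(0,c)$, there is a switching law with an equilibrium at the origin that is globally contracting with rate $c'$. If all $b_i=0$, it is crossing on $\mathbb R^n\setminus\{0\}$.

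*Proof.* Fix $c'<c_0<c_1<c$, and take $V$ and $\mu$ from Lemma 6. The linear case follows from Theorem 3.

In the affine case, let $\lambda$ equal $\ell$ on a large ball and $\mu$ outside a larger one, with convex interpolation in between. Since $\sum\mu_ib_i$ is bounded, $V$ decreases strictly along $f_\lambda$ if the first ball is large enough. For the same reason, $\lambda$ is uniformly pointed far from the origin.

Let $\bar\Phi$ be the flow of $f_\lambda$. After rescaling the state by $|x|$, the terms $b_i$ form a perturbation that tends to zero in $C^1_{\rm loc}(\mathbb R^n\setminus\{0\})$ as $|x|\to\infty$. Hence, for a large fixed $T$, the bound $\|D\bar\Phi_T(x)\|\le e^{-c_0T}$ holds for all large $|x|$. It also holds near the origin, where $f_\lambda=\bar Ax$. Solutions spend a uniformly bounded time in between, and $Df_\lambda$ is bounded. Thus $f_\lambda$ is globally contracting with rate $c_0$.

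If $N\le n+1$, the $b_i$ are affinely independent, and Theorem 4(b) applies. If $N>n+1$, Carathéodory's theorem and the independence assumption place the origin in the interior of a simplex formed by $n+1$ of the $b_i$. Near the origin, use as weights the barycentric coordinates of $\bar Ax$ with respect to the corresponding $f_i(x)$, and join them to $\ell$ by a cutoff. This leaves $f_\lambda$ unchanged, and Theorem 4(b) applies again. □

**Corollary 1.** Fix $n$ and $N$. Among the switched linear systems with a Hurwitz convex combination, all but a Lebesgue null set have a globally contracting switching law. The same holds for switched affine systems.

*Proof.* The weights can be taken positive and rational, so it suffices to fix $\ell$. For almost every $\bar A$, the eigenvalues are simple, and only conjugate ones share a real part. Choose one nonzero vector in each real eigenline and in each invariant plane of a conjugate pair. The direction of every nonzero solution accumulates, up to sign, at one of these vectors. As $\mathcal D$ is a closed cone, Assumption 2 holds if none of them lies in $\mathcal D$.

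For fixed $\bar A$, any $r-1$ of the $A_i$ can be prescribed freely. The exceptional tuples thus lie in a proper algebraic subset. The same is true for the condition on the $b_i$ within the subspace $\sum\ell_ib_i=0$. Fubini's theorem completes the proof. □

## 6. Examples

### 6.1 Example 1

The two saddles

$$A_\pm=\begin{bmatrix}-3&\pm3\\\pm3&-1\end{bmatrix}$$

have the average $\operatorname{diag}(-3,-1)$. The cone $\mathcal D$ consists of the lines $x_2=\pm\sqrt3\,x_1$, which are not invariant. Theorem 5 gives global contraction without sliding, for any rate below 1.

No law with finitely many conic regions, such as a min-projection law for a quadratic function, is contracting. Indeed, the angular velocities $\sin2\varphi\pm3\cos2\varphi$ both equal $-1$ at $\varphi=-\pi/4$ and $+1$ at $\varphi=\pi/4$. The closed-loop angular velocity therefore changes from negative to positive at some ray, which carries a Filippov solution. If a one-sided limit at this ray is nonzero, a second solution leaves the ray. Otherwise, the ray is an eigendirection of an adjacent mode $A$, and solutions starting close to it follow $e^{tA}$ for arbitrarily long. Then (2) would make $A$ Hurwitz, although $\det A=-6$.

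### 6.2 Example 2

On $\mathbb C^2\cong\mathbb R^4$, consider

$$f_j(x)=\operatorname{diag}(a_j+\mathrm i,\ a_j'+\mathrm i)\,x+(e^{2\pi\mathrm ij/3},0)^T,\qquad j=1,2,3,$$

with $(a_j,a_j')=(1,-4),(-4,1),(0,0)$. No mode is Hurwitz, and the average is $(-1+\mathrm i)x$. All convex combinations of the matrices are invertible, so the constant blend is uniformly pointed outside a ball. Theorem 4(b) gives global contraction for any rate below 1. Every solution eventually slides on a two-dimensional manifold along which all three regions meet.

### 6.3 Example 3

Pointedness in Theorem 3 and Assumption 2 in Theorem 5 cannot be omitted. The matrices $\operatorname{diag}(-2,1)$ and $\operatorname{diag}(1,-2)$ have the average $-I/2$. Suppose that a measurable law is globally contracting, so that all solutions tend to zero.

If both modes entered the Filippov set at a point of the positive $x_1$-axis, this point would be an equilibrium. By connectedness, one mode is used almost everywhere near this half-axis, and convergence forces it to be the first. Then $D\Phi_t=\operatorname{diag}(e^{-2t},e^t)$ on the half-axis, which contradicts (2).

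## 7. Conclusion

A uniformly pointed blend with complete flow can be replaced by a memoryless law without sliding, at the cost of a bounded change of frame in the Jacobian. Together with a sliding region at an affinely independent equilibrium, this reduces the synthesis of contracting Filippov systems to a smooth design problem. For almost all linear and affine modes, a Hurwitz convex combination suffices. The laws may switch very often, and no estimate of the required frequency is given. Such estimates, and the extension to time-varying references, remain open.
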